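\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\inter}{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Exponential and Superexponential Costs of Weighted Volume Dissipativity for Surface Flows with Hyperbolic Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivative cost of a positive density whose weighted divergence comes within $\eta$ of the optimal uniform bound is studied without a stability assumption. The vector field is smooth, points into a compact region, has only hyperbolic equilibria and has a positive optimal contraction rate. In the plane, a number $\kappa\ge0$ computed from cycles of saddle connections decides the problem. If $\kappa=0$, a Lipschitz density attains the optimum. If $\kappa>0$, the least gradient norm of the logarithmic density has exact order $\eta e^{\kappa/\eta}$. On every oriented surface the $W^{2,r}$ cost, $r>2$, is at most $\exp(C\eta^{-\gamma})$, with $\gamma$ depending on the flow. The form of this bound is optimal. For dissipative Cherry flows with positive mean divergence excess, the contraction deficit under a Sobolev budget is found up to constant factors at every irrational rotation number. At the golden mean the logarithm of the cost has order $\eta^{-\gamma}$, and every $\gamma>1$ occurs. In dimension three the cost can exceed any prescribed continuous function of $\eta$. Each of the three kinds of growth occurs for a flow whose only invariant probability is the Dirac mass at a hyperbolic equilibrium.
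\end{abstract}

\section{Introduction}\label{sec:intro}
A flow may expand a given volume somewhere and still contract a weighted volume everywhere. In two dimensions such weights are the classical Dulac functions. If $b$ is the divergence of a vector field $f$, the weight $e^u$ changes it to $b+f(u)$. On a compact positively invariant region, the supremum $\lambda_*$ of the resulting contraction rates is determined by the invariant probabilities. This is an instance of the duality between auxiliary functions and time averages~\cite{TGD,Jenkinson}. Duality does not say how large the derivatives of $u$ must be at the rate $\lambda_*-\eta$.

Furtat~\cite{Furtat} posed this question for an equilibrium with a quadratically bounded, exponentially decaying Lyapunov function on the whole region. The potential $u$ was required to be a Lyapunov function as well. When the differential of $b$ does not vanish at the equilibrium, the least $W^{2,r}$ norm has order $\eta^{n/r-1}$, for $r$ above the dimension $n$ and Lyapunov rates up to half the baseline rate. Without the requirement on $u$, a smooth density attains $\lambda_*$ in that setting. Finite-dimensional density design was treated in~\cite{FurtatDesign}. A Sobolev search that terminates at every positive rate below $\lambda_*$, with no stability assumption, was given in~\cite{FurtatFlows}. The examples of unconstrained nonattainment in~\cite{Furtat,FurtatFlows} have a zero eigenvalue.

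In ergodic optimization, potentials attaining the optimum are called sub-actions. They exist in H\"older or Lipschitz classes for uniformly hyperbolic flows~\cite{LopesThieullen,SuThieullen}, and continuous ones may fail to exist at a neutral fixed point~\cite{Garibaldi}. Bonnard and Mendico~\cite{BonnardMendico} identified the integral around a heteroclinic cycle as an obstruction to exact subsolutions. The same integral enters our planar result, where it determines the size of approximate subsolutions.

Surfaces of positive genus also carry nontrivial recurrence, as in Cherry flows~\cite{Cherry,MSMM}. Saghin and Vargas~\cite{SaghinVargas} proved that a Cherry flow with a dissipative saddle has only Dirac ergodic measures. The superexponential scaling of the associated return maps is known from the study of Lorenz-type flows and gap maps~\cite{GPTT,ClarkGouveia}. Linear recursions for logarithmic scalings were developed for circle maps with a flat interval in~\cite{GJSTV,Palmisano}. We use a recursion of this kind and prove the required two-sided version directly.

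The Lyapunov hypothesis of~\cite{Furtat} has three consequences: the equilibrium is hyperbolic, it carries the only invariant probability, and $\lambda_*>0$. We ask what remains of the cost law if only such properties are kept. No constraint is placed on $u$ beyond the divergence inequality, so the lower bounds below also apply to every constrained search. Throughout, the field is smooth and points strictly into the region, its equilibria are hyperbolic, and $\lambda_*>0$.

The results are the following.
\begin{itemize}
\item Section~\ref{sec:plane} proves a dichotomy for planar regions. Either a Lipschitz potential attains $\lambda_*$, or the gradient cost has exact order $\eta e^{\kappa/\eta}$ for an explicit $\kappa>0$. In the second case the $W^{2,r}$ cost, $r>2$, lies between constant multiples of $\eta e^{\kappa/\eta}$ and $e^{2\kappa/\eta}$.
\item Section~\ref{sec:surface} bounds the Sobolev cost by $\exp(C\eta^{-\gamma})$ on every oriented surface, with $C,\gamma$ depending on the flow. No arithmetic or genericity condition is added.
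\item Section~\ref{sec:cherry} determines the deficit under a Sobolev budget for Cherry systems with positive mean excess, at every irrational rotation number. For each $\gamma>1$ it gives a flow whose cost has logarithm of order $\eta^{-\gamma}$.
\item Section~\ref{sec:three} shows that no general bound exists for smooth fields in dimension three, even with a unique invariant probability at a hyperbolic equilibrium.
\end{itemize}

Section~\ref{sec:costs} defines the costs and collects local estimates. Section~\ref{sec:examples} includes a cubic planar field that has all three properties listed above and gradient cost of order $\eta\,3^{5/(2\eta)}$.

\section{Costs, averaging and saddle passages}\label{sec:costs}
Let $K$ be a compact connected domain with smooth nonempty boundary in an oriented $n$-manifold. Let $f$ be smooth near $K$ and point strictly inward on $\partial K$. Its flow is $\varphi_t$, and $f(u)=du[f]$. Fix a smooth volume form $m$ and a background metric with distance $d$. For compact positively invariant $X\subset K$, let $\I_f(X)$ be the set of invariant probabilities on $X$. Put
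\[
 b=\diver_mf,\qquad
 \lambda_*=-\max_{\mu\in\I_f(K)}\int b\dd\mu,\qquad
 h=b+\lambda_*.
\]
We call $h$ the excess. The inequality $h+f(u)\le\eta$ says that the flow contracts $e^um$ at rate at least $\lambda_*-\eta$.

\begin{definition}\label{def:cost}
Let $\mathcal A_\eta$ consist of the $u\in C^\infty(K)$ with $h+f(u)\le\eta$ on $K$. For $n<r\le\infty$, the gradient cost, the Sobolev cost and the deficit under a budget $R$ are
\begin{gather*}
 \mathfrak G(\eta)=\inf_{u\in\mathcal A_\eta}\|du\|_\infty,\qquad
 \mathfrak C_r(\eta)=\inf_{u\in\mathcal A_\eta}\|u\|_{W^{2,r}(K)},\\
 \Delta_r(R)=\inf\bigl\{\max_K(h+f(u)):u\in C^\infty(K),\ \|u\|_{W^{2,r}(K)}\le R\bigr\}.
\end{gather*}
\end{definition}
Morrey's inequality gives $\|du\|_\infty\le C\|u\|_{W^{2,r}}\le C'\|u\|_{C^2}$. Positive constants $c,C$ may change between occurrences. They depend on the fixed data and on $r$, but not on $\eta$, $R$ or $u$. The symbol $\asymp$ denotes two-sided bounds with such constants. Cost estimates refer to small $\eta$ and large $R$.

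Our lower bounds use closed chains of orbit segments. Let the $i$th segment run from $z_i$ to $z_i'$, with cyclic indices, and let $T$ be the total duration. Integration along the segments gives
\begin{equation}\label{eq:chain}
 \sum_i\int_{z_i}^{z_i'}h\dd t\le\eta T+\sum_i\bigl(u(z_{i+1})-u(z_i')\bigr),
 \qquad u\in\mathcal A_\eta.
\end{equation}
We also use the following standard averaging statement, see~\cite{TGD} and~\cite[Proposition~1]{Furtat}.

\begin{proposition}\label{prop:average}
For $\psi\in C^\infty(K)$ and $T\ge1$, the function $u_T=T^{-1}\int_0^T(T-t)\,\psi\circ\varphi_t\dd t$ satisfies
\begin{equation}\label{eq:average}
 \psi+f(u_T)=\frac1T\int_0^T\psi\circ\varphi_t\dd t,\qquad
 \|u_T\|_{C^2(K)}\le e^{CT}.
\end{equation}
On compact positively invariant $X\subset K$, the maximum of this average tends to $\max_{\mu\in\I_f(X)}\int\psi\dd\mu$.
\end{proposition}
\begin{proof}
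The identity is an integration by parts. The norm bound follows from Gronwall's inequality for the first two variational equations. Integration against an invariant probability bounds the maximum from below. Weak limits of empirical measures on maximizing segments are invariant, which gives the matching upper limit.
\end{proof}

Sections~\ref{sec:plane}--\ref{sec:cherry} assume that
\begin{equation}\label{eq:H}
 n=2,\qquad\text{all equilibria in $K$ are hyperbolic},\qquad\lambda_*>0.
\end{equation}
Proposition~\ref{prop:average} then supplies a smooth area form $m_0$ with $\diver_{m_0}f\le-\lambda_0<0$ on $K$. Every equilibrium is therefore a sink or a saddle. At a saddle $p$ we write the eigenvalues as $\chi_p>0$ and $-\nu_p\chi_p$, where $\nu_p>1$. Every periodic orbit is hyperbolic and attracting. There are finitely many of them. Otherwise one would bound a disc, or two would bound an annulus, and this invariant region could not lose area.

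Transversals are measured by the flux length $|\iota_fm_0|$. Since $\mathcal L_f\iota_fm_0=(\diver_{m_0}f)\,\iota_fm_0$, the holonomy between transversals along a segment of duration $t$ multiplies this length by
\begin{equation}\label{eq:flux}
 \exp\int_0^t(\diver_{m_0}f)\circ\varphi_s\dd s\le e^{-\lambda_0t}.
\end{equation}
The expression on the left is valid for any smooth area form.

Straighten the invariant manifolds of a saddle $p$ and rescale. This gives coordinates on $[-3,3]^2$, covering an arbitrarily small neighborhood of $p$, in which
\[
 f=(xA_1,-yA_2),\qquad A_1(0)=\chi_p,\quad A_2(0)=\nu_p\chi_p,
\]
with smooth positive $A_1,A_2$. Call $B_p=[-1,1]^2$ the box at $p$. In the box $|x|$ grows and $|y|$ decays exponentially, so every orbit segment there satisfies
\begin{equation}\label{eq:integrable}
 \int(|x|+|y|)\dd t\le C.
\end{equation}
Hence $|x(t)|\asymp|x(0)|e^{\chi_pt}$ and $|y(t)|\asymp|y(0)|e^{-\nu_p\chi_pt}$. For $0<|\delta|\le1$, the passage from $(\delta,\pm1)$ to $|x|=1$ has
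\begin{equation}\label{eq:passage}
 \text{duration }\ \frac1{\chi_p}\log\frac1{|\delta|}+O(1),\qquad
 |y_{\rm exit}|\asymp|\delta|^{\nu_p},\qquad
 \int|xy|\dd t\le C|\delta|.
\end{equation}
Finally, define the smooth function
\[
 v_p(x,y)=-\int_0^x\frac{h(s,0)-h(p)}{sA_1(s,0)}\dd s
 +\int_0^y\frac{h(0,s)-h(p)}{sA_2(0,s)}\dd s.
\]
Then $h+f(v_p)-h(p)$ vanishes on both axes, and therefore
\begin{equation}\label{eq:vp}
 v_p(p)=0,\qquad h+f(v_p)=h(p)+O(|xy|).
\end{equation}

\section{Attainment and the exponential cost in the plane}\label{sec:plane}
Every equilibrium satisfies $h(p)\le0$. Call a saddle extremal if $h(p)=0$. A connection is a nonconstant orbit from a saddle to a saddle, possibly the same one.

\begin{definition}\label{def:kappa}
An extremal cycle $\Gamma$ consists of distinct extremal saddles $p_1,\dots,p_k$, $k\ge1$, and connections $e_i$ from $p_i$ to $p_{i+1}$, where $p_{k+1}=p_1$. Put
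\begin{equation}\label{eq:kappa}
 I(\Gamma)=\sum_{i=1}^k\int_{\R}h(e_i(t))\dd t,\qquad
 \tau(\Gamma)=\sum_{i=1}^k\frac1{\chi_{p_i}},\qquad
 \kappa=\max\Bigl\{0,\ \max_\Gamma\frac{I(\Gamma)}{\tau(\Gamma)}\Bigr\}.
\end{equation}
If there is no extremal cycle, set $\kappa=0$.
\end{definition}
The integrals converge by~\eqref{eq:integrable}, and there are finitely many cycles. A cycle need not be a limit set of any orbit.

\begin{theorem}\label{th:plane}
Assume~\eqref{eq:H} with $K\subset\R^2$, and let $2<r\le\infty$.
\begin{enumerate}
\item \textbf{Attainment.} If $\kappa=0$, some Lipschitz function $u$ satisfies $b+f(u)\le-\lambda_*$ almost everywhere on $K$. Moreover $\mathfrak G(\eta)=O(1)$ and $\mathfrak C_r(\eta)=O(\eta^{-1})$.
\item \textbf{Exponential cost.} If $\kappa>0$, no such Lipschitz function exists, and
\begin{equation}\label{eq:planecost}
 \mathfrak G(\eta)\asymp\eta e^{\kappa/\eta},\qquad
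 c\,\eta e^{\kappa/\eta}\le\mathfrak C_r(\eta)\le Ce^{2\kappa/\eta}.
\end{equation}
In particular $\Delta_r(R)\asymp1/\log R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z\subset\inter K$ be the compact union of the equilibria, periodic orbits and connections. Take the boxes disjoint and so small that $Z$ meets them only along the axes.

\emph{Lower bound.} Let $\Gamma$ realize $\kappa>0$, and write $\tau=\tau(\Gamma)$. At each of its saddles reflect the coordinates so that $\Gamma$ enters the box at $(0,1)$ and leaves at $(1,0)$. By~\eqref{eq:vp}, the integral of $h$ over these two half-orbits is $v_p(0,1)-v_p(1,0)$. Replace them by the passage starting at $(\delta,1)$, $\delta>0$. By~\eqref{eq:passage} and~\eqref{eq:vp}, this changes the integral by $O(\delta)$.

The passages and the arcs of $\Gamma$ outside the boxes form a closed chain. Its jumps are $O(\delta)$ and its duration is at most $\tau\log(1/\delta)+C_0$. For $u\in\mathcal A_\eta$, inequality~\eqref{eq:chain} gives
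\begin{equation}\label{eq:planelower}
 \kappa\tau\le\eta\tau\log(1/\delta)+C_0\eta+C\delta+C\delta\|du\|_\infty.
\end{equation}
Choose $\log(1/\delta)=\kappa/\eta-(C_0+1)/\tau$. Then $\eta\le C\delta(1+\|du\|_\infty)$, so $\|du\|_\infty\ge c\eta e^{\kappa/\eta}$. This proves both lower bounds in~\eqref{eq:planecost}. Only a neighborhood of $\Gamma$ was used.

\emph{A transverse Lyapunov function.} We construct a Lipschitz function $W\ge0$ near $Z$ such that
\begin{equation}\label{eq:W}
 f(W)\le-cW\quad\text{almost everywhere},
\end{equation}
with $W\asymp|xy|$ near each saddle and $W\asymp d(\cdot,Z)$ near every other point of $Z$. Near a sink take the square root of a quadratic Lyapunov function. Let $Z'$ be $Z$ without the sinks. A partition of unity gives $W_0$ near $Z'$ that equals $|xy|$ near each saddle and is a smooth positive multiple of $d(\cdot,Z)$ near every other point of $Z'$. The field is tangent to the zero set of $W_0$, so $f(W_0)=\psi W_0$ with $\psi$ smooth.

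At a saddle, $\psi(p)=(1-\nu_p)\chi_p<0$. On a periodic orbit the mean of $\psi$ is the transverse Floquet exponent, which is negative. These orbits carry all ergodic probabilities on $Z'$. Extend $\psi$ smoothly to $K$. Proposition~\ref{prop:average} gives a smooth $g$ with $\psi+f(g)<0$ on $Z'$, and $W=e^gW_0$ satisfies~\eqref{eq:W} near $Z'$.

\emph{Concentration of the excess.} For a connection $e$ between extremal saddles, put $I_e=\int_\R h(e(t))\dd t$. Let $M$ be the sum of the absolute values of these numbers, and put $I_e=-M$ for every other connection. Give a connection $e$ from $p$ to $q$ the weight $I_e-\kappa/\chi_q$. By~\eqref{eq:kappa} and the choice of $M$, every directed cycle has nonpositive total weight. Let $a_p$ be the largest weight of a directed path starting at $p$, the empty path included. It is finite, and
\begin{equation}\label{eq:potential}
 I_e-\kappa/\chi_q+a_q-a_p\le0\qquad\text{for every connection }e:p\to q.
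\end{equation}

Fix a smooth even function $\zeta(y)$, nonincreasing in $|y|$, equal to one near $[-1/2,1/2]$ and to zero near $\pm1$. The entrance arc of $e:p\to q$ is its part in $B_q\cap\{1/2\le|y|\le1\}$. Put $\beta_e=f(\zeta)$ near this arc and $\beta_e=0$ near the rest of $Z$. Then $\beta_e\ge0$, and its time integral along $e$ is one. We claim that some smooth $v$ satisfies
\begin{equation}\label{eq:v}
 F:=h+f(v)-\sum_eI_e\beta_e\le CW\quad\text{near }Z.
\end{equation}

Start with a smooth $v$ that equals $v_p$ near each saddle and makes $h+f(v)$ constant on each periodic orbit. This constant is the mean of $h$, so it is nonpositive. Along $e:p\to q$, the function $F$ equals $h(p)\le0$ at early times and $h(q)\le0$ at late times. Its integral is zero if both saddles are extremal, and $-\infty$ otherwise. In both cases there is a nonzero smooth compactly supported cutoff $0\le\varrho(t)\le1$ with
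\[
 (1-\varrho)F\le0,\qquad
 \bar F:=\int\varrho F\dd t\Big/\int\varrho\dd t\le0.
\]
The function $\varrho(\bar F-F)$ has a compactly supported primitive on $e$. Extend this primitive smoothly, with support disjoint from $Z\setminus e$, and add it to $v$. On $e$ this replaces $F$ by $(1-\varrho)F+\varrho\bar F\le0$. After treating every connection, $F\le0$ on $Z$. This implies~\eqref{eq:v} near every point of $Z$ other than a saddle, and~\eqref{eq:vp} implies it near the saddles.

\emph{The logarithmic layer.} If $\kappa=0$, set $\eta=0$, $R=1$ and $\ell_p=0$ in this step. If $\kappa>0$, set $R=\eta e^{\kappa/\eta}\ge1$ and
\[
 \ell_p(x)=-\min\{\eta T_p(x),\ \kappa/\chi_p\},
\]
where $T_p(x)\in[0,\infty]$ is the time taken by $(x,0)$ to reach $|x|\ge1/2$. Then $\ell_p=0$ for $|x|\ge1/2$ and $\ell_p=-\kappa/\chi_p$ for $|x|\le ce^{-\kappa/\eta}$. Almost everywhere, $\ell_p'$ is either zero or $\eta/(xA_1(x,0))$. In both cases, therefore,
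\begin{equation}\label{eq:ell}
 |\ell_p'|\le CR,\qquad
 f(\ell_p)=\ell_p'\,xA_1(x,y)\le\eta+CR|xy|.
\end{equation}

Define $U$ near $Z$ as follows. Near $Z\cap B_p\cap\{|y|\le1/2\}$, put $U=a_p+\ell_p(x)$. Near the part of $e:p\to q$ outside the boxes, put $U=a_p$. Near its entrance arc, put
\[
 U=a_p+\zeta(y)\bigl(a_q+\ell_q(x)-a_p\bigr).
\]
Near sinks and periodic orbits put $U=0$. The formulas agree on overlaps, on a neighborhood of $Z$ independent of $\eta$. Near an entrance arc $\ell_q(x)\le-\kappa/\chi_q+CR|x|$ and $|x|\asymp W$. Thus~\eqref{eq:potential} and~\eqref{eq:ell} give
\[
 f(U)\le\eta-\sum_eI_e\beta_e+CRW.
\]
By~\eqref{eq:W} and~\eqref{eq:v}, the function $u_1=v+U+C_1RW$, with $C_1$ large, satisfies $h+f(u_1)\le\eta$ almost everywhere on a fixed neighborhood of $Z$. Its Lipschitz norm is $O(R)$.

\emph{Extension to the region.} Extend $f$ from a neighborhood of $K$ to a smooth field on the sphere with finitely many zeros. We use two known facts. For such a flow, every chain recurrent point is an equilibrium, is periodic, or lies on a cycle of orbits connecting equilibria~\cite{BenaimHirsch,Conley}. Every smooth field on a closed manifold has a smooth function $\Phi$ with $f(\Phi)\le0$ everywhere and $f(\Phi)<0$ off the chain recurrent set~\cite{Conley,FathiPageault}. A connecting cycle that meets $K$ lies in $K$, and its equilibria are saddles. Hence $f(\Phi)<0$ on $K\setminus Z$.

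Multiply $u_1$ by a fixed cutoff equal to one near $Z$, and add $C_2R\Phi$. Outside the interior of the set where the cutoff is one, $f(\Phi)\le-c$ and the other terms are $O(R)$. For large $C_2$ we obtain $u$ with Lipschitz norm $O(R)$ and $h+f(u)\le\eta$ almost everywhere on a fixed neighborhood of $K$. For $\kappa=0$ this is the required potential.

\emph{Smoothing.} Convolution at radius $\varepsilon$ raises the bound on $h+f(u)$ by at most $CR\varepsilon$. It gives $C^1$ norm $O(R)$ and $C^2$ norm $O(R/\varepsilon)$. For $\kappa=0$, the radius $\varepsilon=c\eta$ proves the remaining claims of part~(1). For $\kappa>0$, carry out the construction with $\eta-\eta^2$ in place of $\eta$, which changes $R$ by a bounded factor, and take $\varepsilon=c\eta^2/R$. This proves the upper bounds in~\eqref{eq:planecost}, and the deficit law follows by inversion. Finally, smoothing a Lipschitz optimal potential near $\Gamma$ would give bounded gradients for all $\eta>0$, contrary to~\eqref{eq:planelower}.
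\end{proof}

The upper construction uses planarity to locate the chain recurrent set. Section~\ref{sec:cherry} shows that the dichotomy fails in genus one, where a flow with no connection at all can have a larger cost.

\section{A cost bound on every oriented surface}\label{sec:surface}
Area contraction forces an orbit that avoids the periodic attractors and sinks to pass close to saddles. A close passage is slow, and a slow passage contracts area further. The next theorem quantifies this feedback.

\begin{theorem}\label{th:surface}
Under~\eqref{eq:H} there is $1<\gamma<\infty$ with the following property. If a Lipschitz function $\psi$ is nonpositive at all equilibria and has nonpositive mean on all periodic orbits, then
\begin{equation}\label{eq:deviation}
 \int_0^T\psi(\varphi_tz)\dd t\le C_\psi T^{1-1/\gamma},\qquad z\in K,\quad T\ge1.
\end{equation}
Consequently, for $2<r\le\infty$,
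\begin{equation}\label{eq:surfacecost}
 \mathfrak C_r(\eta)\le\exp(C\eta^{-\gamma}),\qquad
 \Delta_r(R)\le C(\log R)^{-1/\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
Take the saddle charts $[-3,3]^2$ pairwise disjoint and disjoint from the periodic orbits. Let $\Sigma$ be the union of the entrance sides $\{|x|\le1,\ y=\pm1\}$, and let $\Sigma^+$ be the union of the segments $\{|x|\le2,\ y=\pm1\}$. Return times to $\Sigma^+$ are at least some $t_0>0$. Put $\theta=e^{-\lambda_0t_0}$. Let $O$ be a small open positively invariant neighborhood of the sinks and periodic orbits, disjoint from the charts.

\emph{Reduction to counting.} By Schwartz's theorem~\cite{Schwartz}, a minimal set of a $C^2$ flow on a closed connected surface is an equilibrium, a periodic orbit or the whole surface. Apply it to an extension of $f$ to a closed surface. It shows that the compact set $K\setminus(O\cup\bigcup_p\inter B_p)$ contains no forward orbit. Orbit segments in this set therefore have duration at most some $T_0$.

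Orbits in $O$ converge at a uniform exponential rate to a sink or, with asymptotic phase, to a periodic orbit. Thus integrals of $\psi$ over segments in $O$ are bounded above. The same holds in a box by~\eqref{eq:integrable}. A segment with $k$ crossings of $\Sigma$ consequently satisfies
\begin{equation}\label{eq:count}
 \int\psi\dd t\le C_\psi(1+k).
\end{equation}
Let $P$ be the partially defined, injective first return map of $\Sigma$. Let $S(k)$ be the infimum of the time taken by $k$ consecutive returns. If some $P^k$ has empty domain,~\eqref{eq:count} proves~\eqref{eq:deviation}. Otherwise $S$ is finite and superadditive, with $S(1)\ge t_0$. It suffices to show that $S(k)\ge ck^{1+a}$ for some $a>0$.

\emph{Covering the image of $P^k$.} The following count is the usual source of linear complexity for injective piecewise contractions, compare~\cite{CGM}. Let $E_0$ consist of the endpoints of $\Sigma$ and the first intersections of the unstable separatrices with $\Sigma$. Then $E_k=\bigcup_{j=0}^kP^j(E_0)$ has $O(k)$ points.

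Consider a backward orbit from $\Sigma$ that stays in $K$ and eventually avoids $\Sigma$. It never meets $O$, so it enters a box. It cannot leave that box backward without crossing $\Sigma$, so it lies on an unstable separatrix. Hence the backward orbit of $z\in\Sigma\setminus E_k$ either makes $k$ crossings, all interior to $\Sigma$, or leaves $K$ transversally after fewer such crossings. Both alternatives are open, so only one occurs on each component of $\Sigma\setminus E_k$. On a component of the first kind, $P^{-k}$ is a smooth injection that expands length by at least $e^{\lambda_0S(k)}$, by~\eqref{eq:flux}. The image of $P^k$ is therefore covered by at most $C_1k$ arcs or points, each of length at most
\[
 \varepsilon_k=Ce^{-\lambda_0S(k)}.
\]

\emph{A closing argument.} There is $c_1>0$ such that the holonomy from any $z$ to $Pz$ extends to the arc of radius $c_1|x(z)|$ about $z$ in $\Sigma^+$, with values in $\Sigma^+$. Indeed, for small $c_1$ this arc misses the local stable manifold. It flows within the chart to the transversal $|x|=2$, without increase of length. From there the orbit of $z$ reaches $Pz$ in time at most $T_0$. By compactness and transversality, this last holonomy extends to a neighborhood of uniform size. By~\eqref{eq:flux}, each extended return multiplies lengths by at most $\theta$.

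Fix an integer $D\ge1$ with $2^D\ge C_1+1$, and consider consecutive crossings $z_0,\dots,z_{2^Dk}$. More than $C_1k$ of them lie in the image of $P^k$. Thus two of them, $z_i$ and $z_j$ with $i<j$, lie on one arc of length at most $\varepsilon_k$. Suppose that $c_1|x(z_l)|\ge\varepsilon_k/(1-\theta)$ for all $i\le l<j$. Then the composed holonomy maps the closed arc of radius $\varepsilon_k/(1-\theta)$ about $z_i$ into itself. A fixed point gives a periodic orbit through $\Sigma^+$, which is impossible.

Hence $|x(z_l)|\le C\varepsilon_k$ for some $l<2^Dk$. By~\eqref{eq:passage} its return time is at least $cS(k)-C$, and it is also at least $t_0$. We conclude that, for some $c_2>0$ and every $k\ge1$,
\begin{equation}\label{eq:slow}
 \text{among any $2^Dk$ consecutive return times, one is at least $c_2S(k)$.}
\end{equation}

\emph{Summation over scales.} Consider $2^j$ consecutive return times $t_l$. For $1\le i\le j-D$, at least $2^{j-D-i}$ of them are no smaller than $c_2S(2^i)$, by~\eqref{eq:slow}. Therefore
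\[
 \sum_lt_l=\int_0^\infty\#\{l:t_l\ge t\}\dd t
 \ge c_2\sum_{i=1}^{j-D}2^{j-D-i}\bigl(S(2^i)-S(2^{i-1})\bigr).
\]
Superadditivity bounds the last difference below by $S(2^i)/2$. With $s_i=2^{-i}S(2^i)$ and $\sigma_j=s_1+\dots+s_j$, we obtain
\[
 s_j\ge c_3\sigma_{j-D},\qquad
 \sigma_j\ge\sigma_{j-D}+s_j\ge(1+c_3)\sigma_{j-D}\qquad(j>D).
\]
Thus $\sigma_j$ and $s_j$ grow exponentially. Monotonicity of $S$ gives $S(k)\ge ck^{1+a}$ for some $a>0$. Together with~\eqref{eq:count}, this proves~\eqref{eq:deviation} with $\gamma=1+1/a$.

The excess $h$ satisfies the hypotheses on $\psi$. Proposition~\ref{prop:average} with $T=C\eta^{-\gamma}$ or $T=c\log R$ now gives~\eqref{eq:surfacecost}.
\end{proof}

\section{Sharp superexponential costs for Cherry flows}\label{sec:cherry}
\begin{definition}\label{def:cherry}
A pair $(K,f)$ satisfying~\eqref{eq:H} is a Cherry system if its only equilibrium is a saddle $p$ and a smooth closed transversal $\T\subset\inter K$ has these properties.
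\begin{enumerate}
\item[(a)] Every forward orbit meets $\T$ or tends to $p$, and both unstable separatrices meet $\T$.
\item[(b)] The first return map $P$ is defined except at one point $0$. It is an orientation-preserving diffeomorphism of $\T\setminus\{0\}$ onto the complement of a nondegenerate closed arc $G_1$.
\item[(c)] The continuous monotone circle map $Q$, equal to $P^{-1}$ off $G_1$ and to $0$ on $G_1$, has rotation number $-\alpha$ modulo one, with $\alpha\in(0,1)$ irrational.
\end{enumerate}
\end{definition}
The model is a Cherry flow on the torus with a disc about its source removed. For that model,~\cite{SaghinVargas} shows that a negative trace at $p$ already implies $\lambda_*>0$. We do not need this fact.

Write $\nu=\nu_p$, let $t(z)$ be the return time, and let $|z|$ be the distance from $z$ to $0$ in $\T$. Take the box so small that an orbit leaving it reaches $\T$ before it can reenter. By (a) and compactness, every orbit reaches $\T$ or the box in bounded time. Thus~\eqref{eq:integrable} gives
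\begin{equation}\label{eq:between}
 \int d(\varphi_tz,p)\dd t\le C\quad\text{on every segment whose interior avoids }\T.
\end{equation}
Points near $0$ enter the box with $|x|\asymp|z|$. Using~\eqref{eq:passage} and the length factor in~\eqref{eq:flux}, we obtain
\begin{equation}\label{eq:return}
 t(z)=\frac1{\chi_p}\log\frac1{|z|}+O(1),\qquad P'(z)\asymp|z|^{\nu-1}.
\end{equation}
These estimates do not use (c) or the sign of $\lambda_*$.

By Poincar\'e's theory for monotone circle maps, there is a continuous monotone map $\pi:\T\to\R/\mathbb Z$ of degree one with $\pi(0)=0$ and $\pi\circ Q=\pi-\alpha$. The map $Q$ has a unique invariant probability $\sigma$, which has no atoms. Define the excess per return and the mean excess by
\[
 g(z)=\int_0^{t(z)}\bigl(b(\varphi_tz)-b(p)\bigr)\dd t,\qquad
 \bar g=\int g\dd\sigma.
\]
The function $g$ is continuous off $0$ and bounded by~\eqref{eq:between}.

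The cost depends on the arithmetic of $\alpha$. Let $\xi_k$ be the fractional part of $k\alpha$. For a given $k\ge1$, let $k_-$ and $k_+$ be the indices of the smallest and largest of $\xi_1,\dots,\xi_k$. Call $k$ a record if $k\in\{k_-,k_+\}$. We use the three-distance theorem~\cite{Sos} in the following form.
\begin{quote}
The first record after $k$ is $k_-+k_+$. The points $\xi_i$, $0\le i<k_-+k_+$, cut the circle into arcs of lengths $\xi_{k_-}$ and $1-\xi_{k_+}$. For $0\le i<k_+$, the right neighbor of $\xi_i$ among them is $\xi_{i+k_-}$.
\end{quote}
Define weights on the records, and their counting function, by
\begin{equation}\label{eq:weights}
 \begin{gathered}
 w(1)=1,\qquad w(k_-+k_+)=\nu\bigl(w(k_-)+w(k_+)\bigr),\\
 N(L)=\max\{k\text{ a record}:w(k)\le L\}.
 \end{gathered}
\end{equation}
Consecutive records $k<k'$ satisfy $k'\le2k$ and $\nu w(k)<w(k')\le2\nu w(k)$. In particular $N(\nu L)\le2N(L)$. For any fixed $c>0$ and large $L$, it follows that
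\begin{equation}\label{eq:doubling}
 \text{the least record $k$ with $w(k)>cL$ has}\quad w(k)\asymp L,\quad k\asymp N(L).
\end{equation}

\begin{theorem}\label{th:cherry}
Every Cherry system has $\I_f(K)=\{\delta_p\}$. Let $2<r\le\infty$.
\begin{enumerate}
\item \textbf{Norm-budget deficit.} If $\bar g>0$, then
\begin{equation}\label{eq:cherrybudget}
 \Delta_r(R)\asymp\frac{N(\log R)}{\log R}.
\end{equation}
\item \textbf{Golden mean.} If $\bar g>0$ and $\alpha=(\sqrt5-1)/2$, then
\begin{equation}\label{eq:golden}
 \log\mathfrak C_r(\eta)\asymp\eta^{-\gamma},\qquad
 \gamma=\frac{\log\rho(\nu)}{\log\rho(\nu)-\log\rho(1)},\qquad
 \rho(\nu)=\frac{\nu+\sqrt{\nu^2+4\nu}}2.
\end{equation}
\item \textbf{Realization.} For every $\nu>1$ and irrational $\alpha\in(0,1)$ there is a Cherry system with $\bar g>0$ on a torus with a disc removed. Every $\gamma>1$ therefore occurs in~\eqref{eq:golden}.
\end{enumerate}
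\end{theorem}
\begin{proof}
By (a) and (c) there are no periodic orbits. Estimate~\eqref{eq:deviation} with $\psi=d(\cdot,p)$ gives $\I_f(K)=\{\delta_p\}$, so $h=b-b(p)$. Each return contributes at least a fixed positive amount to $\int\psi\dd t$. The same estimate therefore shows that the least time needed for $k$ returns grows faster than linearly.

\emph{Gap lengths.} Normalize the flux length of $\T$ to one, and cut $\T$ at $0$ to identify it with $[0,1]$. By~\eqref{eq:flux}, $P'\le\theta$ for some $\theta<1$. Since $0$ is not periodic under $Q$, the sets $G_k=Q^{-k}(0)=P^{k-1}(G_1)$ are disjoint closed arcs avoiding $0$. They are ordered like the points $\pi(G_k)=\xi_k$. The complement of $G_1\cup\dots\cup G_k$ is the image of $P^k$ and has length at most $\theta^k$. Thus the gaps have total length one. Put $L_k=\log(1/|G_k|)$. By~\eqref{eq:flux} and the preceding paragraph,
\begin{equation}\label{eq:gaps}
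 |G_{k+1}|\le\theta|G_k|,\qquad L_k/k\to\infty.
\end{equation}

If $\xi_k\le\xi_1$, let $j(k)$ be the least $j\ge1$ with $\xi_j\le\xi_k$. If $\xi_k\ge\xi_1$, let it be the least $j\ge1$ with $\xi_j\ge\xi_k$. Thus $j(k)\le k$, with equality exactly at records. In the first case
\[
 \max G_k=\sum_{j\ge1:\ \xi_j\le\xi_k}|G_j|\asymp|G_{j(k)}|
\]
by~\eqref{eq:gaps}, and the second case is symmetric. Hence $\max_{G_k}|z|\asymp|G_{j(k)}|$. Integrating~\eqref{eq:return} over $G_k$ gives $|G_{k+1}|\asymp|G_k|\,|G_{j(k)}|^{\nu-1}$, that is,
\begin{equation}\label{eq:onestep}
 L_{k+1}=L_k+(\nu-1)L_{j(k)}+O(1).
\end{equation}

\emph{Recursion at records.} Fix a pair $k_-,k_+$, and let $1\le i<k_+$. The point $\xi_{i+k_-}$ is the right neighbor of $\xi_i$. If $\xi_i<\xi_1$, then $j(i+k_-)=\min\{i+k_-,j(i)\}=j(i)$. If $\xi_i\ge\xi_1$, then $j(i+k_-)$ is the least $j$ with $\xi_j>\xi_i$. This equals $j(i)$ unless $\xi_i$ is a running maximum. In that case $j(i)=i$, and $j(i+k_-)$ is the index of the next running maximum. The indices of the running maxima start at $1$ and reach $k_+$, so
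\[
 \sum_{i=1}^{k_+-1}\bigl(L_{j(i+k_-)}-L_{j(i)}\bigr)=L_{k_+}-L_1.
\]
Sum~\eqref{eq:onestep} over the indices $i+k_-$ and over the indices $i$, and compare the two sums. The result is
\[
 L_{k_-+k_+}-L_{k_-+1}=\nu(L_{k_+}-L_1)+O(k_+).
\]
Since $k_-$ is a record, $L_{k_-+1}=\nu L_{k_-}+O(1)$. Therefore
\begin{equation}\label{eq:farey}
 L_{k_-+k_+}=\nu(L_{k_-}+L_{k_+})+O(k_+).
\end{equation}

Choose $C_0$ so that $(\nu-1)C_0(k_-+k_+)$ dominates this error. Then $L_k+C_0k$ satisfies the recursion~\eqref{eq:weights} with $\le$ in place of equality, and $L_k-C_0k$ satisfies it with $\ge$. Both $k_-$ and $k_+$ tend to infinity. By~\eqref{eq:gaps}, $L_k-C_0k$ is positive at both members of some pair. Induction from that pair gives
\begin{equation}\label{eq:Lw}
 L_k\asymp w(k)\quad\text{for all records }k.
\end{equation}

\emph{Upper bound.} Let $k\ge2$ be a record, say $k=k_-$, the other case being symmetric. Put $k'=k_-+k_+\le2k$. If $\xi_k>1-\xi_{k_+}$, let $A=[0,\xi_k]$. Otherwise $\xi_{k'}=\xi_k+\xi_{k_+}$, and we let $A=[\xi_{k'}-1,\xi_k]$, regarded as an arc of the circle. In both cases $A$ has length $\max\{\xi_{k_-},1-\xi_{k_+}\}$. By the three-distance theorem it contains one of any $k'$ consecutive points of a rotation orbit.

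No $\xi_j$ with $1\le j<k$ lies in $A$. Hence $\pi^{-1}(A)$ is an arc through $0$ of length at most $|G_k|/(1-\theta)$. By~\eqref{eq:return} and~\eqref{eq:Lw}, one of any $2k$ consecutive return times is at least $cw(k)$. By~\eqref{eq:doubling}, a segment of large duration $T$ therefore crosses $\T$ at most $CN(T)$ times. Now~\eqref{eq:between} gives
\[
 \int_0^Th(\varphi_tz)\dd t\le CN(T),\qquad z\in K.
\]
Proposition~\ref{prop:average} with $T=c\log R$ proves the upper bound in~\eqref{eq:cherrybudget}.

\emph{An almost closed orbit.} Let $k$ be a large record, again with $k=k_-$ by symmetry. We find $z\in G_1$ such that
\begin{equation}\label{eq:almostclosed}
 d(P^kz,z)\le Ce^{-L_k},\qquad\sum_{i=0}^{k-1}t(P^iz)\le CL_k.
\end{equation}
Put $\bar t_i=\max_{G_i}t$. If $i\le k$ is not a record, then $G_i$ lies between $G_{j(i)}$ and $G_1$, so $\bar t_i\le CL_{j(i)}$. If $1<i\le k$ is a record other than $k_\pm$, the next record $i'$ on the same side satisfies $i'\le k$, and $\bar t_i\le CL_{i'}=CL_{j(i')}$. Also $\bar t_1\le C$. Using~\eqref{eq:onestep},~\eqref{eq:gaps} and $j(k)=k$, we obtain
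\begin{equation}\label{eq:times}
 \sum_{i\le k,\ i\ne k_\pm}\bar t_i\le C\sum_{i\le k}L_{j(i)}\le C(L_{k+1}+k)\le CL_k.
\end{equation}

The one-sided limit $P(0^+)$ is an endpoint of $G_1$. Start with the subarc of $G_1$ of length $|G_k|$ at that endpoint, and transport it through $G_1,\dots,G_k$. At each of the two indices $k_\pm$, replace the current arc by its middle third. On the middle third of an arc of length $l$, the return time is at most $C(1+\log(1/l))$. A return of duration $t$ multiplies lengths by at least $e^{-Ct}$, because the divergence is bounded.

By~\eqref{eq:times}, the arc has length at least $e^{-CL_k}$ at the first exceptional index, so that return takes time $O(L_k)$. The same reasoning then applies at the second. Any point $z$ retained in both replacements satisfies the time bound in~\eqref{eq:almostclosed}. Moreover $P^{k-1}z\in G_k\subset(0,C|G_k|]$. Thus $z$ and $P^kz$ both lie within $C|G_k|$ of $P(0^+)$, which proves the distance bound.

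\emph{Lower bound.} A finite $P$-orbit is a $Q$-orbit read backward. Its empirical measure therefore tends to $\sigma$ as its length increases, uniformly in the orbit. Since $g$ is bounded and continuous outside a $\sigma$-null set, $\sum_{i<k}g(P^iz)\ge\bar gk/2$ for all large $k$.

Let $u\in\mathcal A_\eta$ have $\|u\|_{W^{2,r}}\le R$. Apply~\eqref{eq:chain} to the single segment in~\eqref{eq:almostclosed}:
\[
 \bar gk/2\le C\eta L_k+CRe^{-L_k}.
\]
By~\eqref{eq:Lw} and~\eqref{eq:doubling}, there is a record $k\asymp N(\log R)$ with $\log R\le L_k\le C\log R$. For this record the last term is bounded, while $k\to\infty$. Hence $\eta\ge cN(\log R)/\log R$, which completes part~(1).

\emph{Golden mean.} The records are the Fibonacci numbers, and their sides alternate. The $j$th record is comparable to $\rho(1)^j$. Its weight satisfies $w_{j+1}=\nu(w_j+w_{j-1})$, so $w_j\asymp\rho(\nu)^j$. Hence $N(L)\asymp L^{1-1/\gamma}$ and $\Delta_r(R)\asymp(\log R)^{-1/\gamma}$. Inverting gives~\eqref{eq:golden}. As $\nu$ ranges over $(1,\infty)$, so does $\gamma$.

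\emph{Realization.} We follow the classical gluing construction of Cherry flows. On the cylinder $[-2,2]\times\R/2\pi\mathbb Z$ consider
\[
 \dot x=x^2+1-2\cos y,\qquad\dot y=\frac2\nu\sin y.
\]
The equilibria are a source at $(1,0)$ and a saddle $p=(-1,0)$ with eigenvalues $2/\nu$ and $-2$. On both boundary circles $\dot x\ge3$. If $y\ne0$, then $y$ moves toward $\pi$ and the orbit reaches $x=2$. An orbit on $y=0$, other than the source, reaches $x=2$ or tends to $p$. The transit map from $\{x=-2,\ y\ne0\}$ is thus an orientation-preserving diffeomorphism onto an open arc bounded by the two unstable separatrices. The closure of this arc avoids $y=0$. The derivative of the transit map is bounded, by the computation in~\eqref{eq:return}.

Glue $x=2$ to $x=-2$ by an orientation-preserving diffeomorphism that contracts this arc so strongly that $dP/dy\le1/2$. Flow collars make the glued field smooth on a torus. Remove a small repelling disc about the source. Then (a) and (b) hold. Composing the gluing map with a rotation preserves the derivative bound. The rotation number of $Q$ depends continuously on the angle and takes every value, so we can arrange (c).

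The bound $dP/dy\le1/2$ and~\eqref{eq:return} give $\log(dP/dy)\le-c\,t(z)$. Over any number of returns, the sum of these logarithms differs from $\int b\dd t$ by a bounded amount, by the length formula in~\eqref{eq:flux} for $m$. Thus $\int b\dd\mu\le-c$ for every ergodic $\mu\ne\delta_p$. Since also $b(p)<0$, we have $\lambda_*>0$ and obtain a Cherry system.

It remains to make $\bar g$ positive. For smooth $\omega>0$ with $\omega(p)=1$, put $\tilde f=f/\omega$. This preserves the orbits, the linearization at $p$, the property $\I_f(K)=\{\delta_p\}$ and hence $\lambda_*$. Since $\dd\tilde t=\omega\dd t$ and $\omega\diver_m\tilde f=b-f(\log\omega)$, corresponding orbit segments satisfy
\begin{equation}\label{eq:timechange}
 \int\tilde h\dd\tilde t=\int h\dd t+\lambda_*\int(\omega-1)\dd t-\bigl[\log\omega\bigr],
\end{equation}
where the bracket is the increment between the endpoints. Its $\sigma$-mean over one return is zero. Take $\omega=1+M\omega_0$, with $\omega_0\ge0$ zero near $p$ and positive on $\T$. Then $\bar g$ increases by at least $cM$ and is positive for large $M$.
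\end{proof}

Thus no single exponent $\gamma$ works in Theorem~\ref{th:surface}, even in genus one with one equilibrium. The proof also shows that, when $\bar g>0$, the averaging potentials~\eqref{eq:average} achieve the optimal order of the deficit.

\section{Arbitrary costs in dimension three}\label{sec:three}
In three dimensions one direction can account for all the volume contraction. The feedback used in Theorem~\ref{th:surface} then disappears.

\begin{theorem}\label{th:three}
Let $\Psi:(0,1]\to(0,\infty)$ be continuous. There is a smooth field pointing strictly into a compact smooth domain $K\subset\R^3$, with a hyperbolic equilibrium at $0$, such that $\I_f(K)=\{\delta_0\}$, $\lambda_*=1$ and
\[
 \mathfrak G(\eta)\ge\Psi(\eta),\qquad\mathfrak C_r(\eta)\ge\Psi(\eta)
\]
for each $3<r\le\infty$ and all sufficiently small $\eta$.
\end{theorem}
\begin{proof}
The planar field $X=(y,x-2x^3)$ preserves $H=y^2-x^2+x^4$. Let $\varepsilon(s)$ be smooth, odd, flat at zero, positive for $s>0$ and small in $C^1$. With Euclidean volume, put
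\begin{gather*}
 F=X-\varepsilon(H)\nabla H,\qquad
 f=\bigl(F,\,-(1-x^2/4+\diver F)z\bigr),\\
 K=\{64H^2+z^2\le1\}.
\end{gather*}
On $K$ we have $x^2<2$, and $\nabla H$ vanishes only at $x=y=0$. We may assume $|\diver F|<1/2$. Then $64H^2+z^2$ has negative derivative along $f$ wherever it is positive in $K$. Its zero set consists of the origin and two homoclinic loops. Thus $f$ points strictly inward and $\I_f(K)=\{\delta_0\}$. The eigenvalues at the origin are $1,-1,-1$. Since $b=-1+x^2/4$, we have $\lambda_*=1$ and $h=x^2/4$.

For small $s>0$, the curve $\{H=s,\ z=0\}$ is a periodic orbit of $X$. Its period is $O(\log(1/s))$, and the integral of $h$ along it is bounded below by a positive constant. The mean of $h$ is therefore at least $2c_0/\log(1/s)$, with $c_0>0$ independent of $\varepsilon$. The mean of $X(u)$ is zero. Averaging $h+f(u)\le\eta$ along this curve gives
\[
 \frac{2c_0}{\log(1/s)}\le\eta+C\varepsilon(s)\|du\|_\infty.
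\]
At $s=e^{-c_0/\eta}$ this yields $\|du\|_\infty\ge c\eta/\varepsilon(s)$. It remains to choose $\varepsilon$ with $\varepsilon(e^{-c_0/\eta})\le\eta^2/\Psi(\eta)$ for $0<\eta\le1$. A locally finite sum of bump functions on $(0,\infty)$ with sufficiently small positive coefficients, extended as an odd function, has all the required properties.
\end{proof}

\section{Examples and interpretation}\label{sec:examples}
\begin{example}\label{ex:cubic}
With Euclidean area, consider the cubic system
\[
 \dot x=y-\tfrac12x(1-x^2),\qquad\dot y=(x-\tfrac12y)(1-2x^2).
\]
The origin is a saddle with eigenvalues $1/2$ and $-3/2$, and $b=-1+\tfrac52x^2$. The function $H=y^2-x^2+x^4$ satisfies $f(H)=-(1-2x^2)H$. On the lemniscate $H=0$, the substitution $x=\sin\vartheta$, $y=\sin\vartheta\cos\vartheta$ gives
\[
 \dot\vartheta=\sin\vartheta\,(1-\tfrac12\cos\vartheta).
\]
The lemniscate thus consists of the saddle and two symmetric homoclinic loops. The factor $-(1-2x^2)$ is negative at the saddle. Proposition~\ref{prop:average} gives a smooth $g$ such that $V=e^{2g}H^2$ satisfies $f(V)\le-cV$ near the lemniscate. A small sublevel set $K$ of $V$ in this neighborhood satisfies~\eqref{eq:H}, with $\I_f(K)=\{\delta_0\}$ and $\lambda_*=1$. Each loop has
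\[
 I=\int_0^\pi\frac{\tfrac52\sin\vartheta}{1-\tfrac12\cos\vartheta}\dd\vartheta=5\log3,\qquad\tau=2.
\]
Theorem~\ref{th:plane} gives $\kappa=\tfrac52\log3$ and
\[
 \mathfrak G(\eta)\asymp\eta\,3^{5/(2\eta)}.
\]

This example also shows that the exponent $2\kappa$ in~\eqref{eq:planecost} cannot be lowered for $r=\infty$. Given $u\in\mathcal A_\eta$, choose at each of the two entrance points of the box the sign of the displacement $\pm\delta$ for which the first-order increment of $u$ is nonpositive. The entrance jump then contributes at most $C\delta^2\|u\|_{C^2}$ to~\eqref{eq:chain}. Since $\nu_p=3$, the exit jump contributes at most $C\delta^3\|u\|_{C^2}$. Either sign leads to a loop with the same integral $I$, so these choices produce a closed chain of one or two loops. The last term of~\eqref{eq:planelower} is replaced by $C\delta^2\|u\|_{C^2}$. Consequently
\[
 c\,\eta\,3^{5/\eta}\le\mathfrak C_\infty(\eta)\le C\,3^{5/\eta}.
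\]
\end{example}

\begin{example}\label{ex:timechange}
Multiply the field of Example~\ref{ex:cubic} by $1+Mx^2$, $M\ge0$. The orbits, the linearization, the invariant probability and $\lambda_*$ are unchanged. By~\eqref{eq:timechange}, the loop integral becomes
\[
 I(M)=5\log3-\int_\R\frac{Mx(t)^2}{1+Mx(t)^2}\dd t,
\]
where $x(t)$ refers to an original loop. This decreases continuously to $-\infty$, so it has a unique zero $M_*>0$. The cost is exponential for $M<M_*$, and a Lipschitz density attains $\lambda_*$ for $M\ge M_*$. The phase portrait and the spectrum therefore do not determine which alternative of Theorem~\ref{th:plane} holds.
\end{example}

\begin{example}\label{ex:flat}
A flat variant of~\cite[Example~1]{Furtat} shows that Theorem~\ref{th:surface} needs its hypothesis on equilibria. On the unit disc take $f=(-\varepsilon(x),(-1+x/2)y)$, where $\varepsilon$ is smooth, odd, flat at zero and positive for $x>0$. The function $x^2+y^2$ decreases strictly off the origin, so $\lambda_*=1$ and $h=x/2-\varepsilon'(x)$. Evaluation of $h+f(u)\le\eta$ at $(8\eta,0)$ gives $\mathfrak G(\eta)\ge\eta/\varepsilon(8\eta)$ for small $\eta$. This can grow arbitrarily fast.
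\end{example}

\section{Concluding remarks}
The power laws of~\cite{Furtat} depend on stability of the equilibrium. Hyperbolicity, uniqueness of the invariant probability and a positive optimal rate together do not imply any polynomial bound. With hyperbolic equilibria and $\lambda_*>0$, the worst cost is exponential in the plane and of the form $\exp(C\eta^{-\gamma})$ on oriented surfaces. In dimension three it admits no general bound. On surfaces, the deficit may thus decrease only as an arbitrarily small power of the logarithm of the norm budget, whatever search method is used.

Three questions remain. In the plane the gradient cost is known up to constants, but the exponential rate of the $W^{2,r}$ cost is in general only located between $\kappa$ and $2\kappa$. For Cherry systems with $\bar g\le0$, only the upper bound in~\eqref{eq:cherrybudget} is proved. The construction in Theorem~\ref{th:three} uses a flat function and does not settle the question for analytic fields.

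\end{document}
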